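\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\Pr}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\avg}[1]{\langle #1\rangle}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
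\newtheorem{lemma}{Lemma}

\begin{document}

\title{\Large Fixed-$k$ Tail Regression:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the fixed-$k$ tail regression estimator of Lee, Sasaki, Toda, and Wang is asymptotically normal.
The original argument approximates the joint density of the top order statistics in Hellinger distance.
We use instead that the fixed-$k$ likelihood is exact for Pareto data and that its score is a conditional mean of Hill's statistic.
One inequality then compares the score of the data with that of a Pareto sample built from them, and no extreme value limit theorem is needed.
The proof also lets the number of periods grow almost as fast as the square of the original bound.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The concentration of wealth at the top is commonly summarized by a Pareto exponent, and it matters for policy how this exponent moves with taxes and other aggregate variables.
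Rich lists such as the Forbes 400 are informative about this question, but they report only a fixed number $k$ of fortunes per year.
\citet*{LSTW}, henceforth LSTW, introduce the fixed-$k$ tail regression for such data.
Their inference rests on their Theorem 1, which states that the estimator is asymptotically normal.
The purpose of this paper is to prove that theorem more simply.

In each of $T$ periods, the estimator takes the $k$ largest of $n$ observations, removes their location and scale, and evaluates a density suggested by extreme value theory.
The data follow this density only approximately, and the difficulty is to control the error accumulated over the periods.
LSTW do so by comparing densities.
They start from the penultimate approximation theorem of \citet{Smith1987}, pass to the limit law with separate estimates near the boundary of the support, and carry the resulting Hellinger bound through the normalization.
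They then apply this bound in turn to the criterion, the Hessian, and the score, using three integrability properties of the density whose verification is omitted.

We dispense with the density approximation by means of two observations.
First, the density in question is \emph{exact} for Pareto data at every $n\ge k$, and the probability integral transform turns the actual data into Pareto data.
Second, up to centering and scaling, its score is the conditional mean of Hill's statistic given the normalized observations.
Its derivatives are therefore conditional means and covariances, which can be bounded in a few lines.
It follows that the actual and the transformed data have nearly the same score.
After this single comparison, we are left with a correctly specified parametric likelihood.

The argument also gives slightly more.
If $\rho$ is the second-order exponent of the tail, LSTW require $T=o(n^{\rho})$, whereas $T=O(n^{2\gamma})$ for some $\gamma<\rho$ turns out to be enough.
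In addition, the original proof differentiates the link function twice, although the theorem assumes only one derivative.
Appendix \ref{sec:proof} is a complete proof for twice continuously differentiable links, and is thus the counterpart of the original proof.
Appendix \ref{sec:link} adds the one estimate needed for the remaining links.

\paragraph{Literature}
Three lines of work are related to ours.
First, the fixed-$k$ likelihood comes from \citet{MuellerWang2017}, and the regression and its limit theorem are due to LSTW.
We are aware of no proof of that theorem other than theirs.
Without covariates, \citet{Qi2010} averages the estimator of \citet{Hill1975} over many groups, using a few top observations from each.
Likelihood methods for the largest one or two observations in many blocks are studied by \citet{DombryFerreira2019} and \citet{BucherHaufs2025}.

Second, comparing a sample with a Pareto sample through the representation of \citet{Renyi1953} is a classical way to analyze Hill's estimator.
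The work closest to ours in method is \citet{Bobbia2021}, who develop this coupling systematically, in a logarithmic metric, for Lipschitz statistics.
What we add is that the fixed-$k$ score, which is unbounded and defined only through an integral, has enough Lipschitz regularity for such a coupling.

Third, our remaining devices are borrowed.
The formulas for the score and its derivative are instances of the missing-information identities \citep{Louis1982}.
Normality is deduced by completing a square, as in \citet[Ch.~VII]{Pollard1984}.
Appendix \ref{sec:link} combines chaining with the stopping-time argument of \citet{HJ1974}.
Related stopping-time inequalities under strong mixing appear in \citet{Bucher2015} and \citet{Dedecker2026}.

\paragraph{Organization}
Section \ref{sec:fixedk} describes the estimator and states the theorem, and Section \ref{sec:summary} concludes.
The proofs are in the Appendix.

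\section{The fixed-$k$ tail regression}\label{sec:fixedk}

This section recalls the model, the estimator, and the conditions of LSTW.

\subsection{Basic setup}

In period $t=1,\dots,T$ there are outcomes $Y_{1t},\dots,Y_{nt}$ and a common covariate $X_t\in\R^p$.
Fix $k\ge3$.
We observe $X_t$ and the vector $\bY_t=(Y_{(1)t},\dots,Y_{(k)t})$ of the $k$ largest outcomes, in decreasing order.
Given $X_t=x$, the outcomes have Pareto exponent $\alpha(x)$ and tail index
\begin{equation*}
\xi(x)=1/\alpha(x)=\Lambda(x^\intercal\theta_0),\qquad \theta_0\in\Theta\subset\R^p,
\end{equation*}
where $\Lambda$ is a known link function on $\R$, such as the logistic or the Gaussian one.

\subsection{Econometric method}

For $v=(v_1,\dots,v_k)$ with $1=v_1\ge\dots\ge v_{k-1}>v_k=0$, the fixed-$k$ density is
\begin{equation}\label{eq:density}
f_\xi(v)=\Gamma(k)\int_0^\infty s^{k-2}\prod_{j=1}^{k}(1+\xi v_js)^{-1-1/\xi}\diff s .
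\end{equation}

\begin{algorithm}[LSTW]\leavevmode
\begin{enumerate}[1.]
\item For every $t$, compute $\bY_t^*=\left(\dfrac{Y_{(j)t}-Y_{(k)t}}{Y_{(1)t}-Y_{(k)t}}\right)_{j=1}^k$ and $s_t(\theta)=\log f_{\Lambda(X_t^\intercal\theta)}(\bY_t^*)$.
\item Take for $\hat\theta$ a minimizer of $S_T(\theta)=-T^{-1}\sum_{t=1}^Ts_t(\theta)$ over $\Theta$.
\end{enumerate}
\end{algorithm}

Write $\dot s_t=\partial s_t/\partial\theta$, and let $\bV^*$ have density $f_{\xi(X_t)}$ given $X_t$.
The information matrix and the long-run variance are\footnote{The factor $T^{-1/2}$ is the one used in the proof of LSTW. Their main text misprints it as $T^{1/2}$.}
\begin{align}
\cI(\theta_0)&=\E\left[\frac{\partial\log f_{\Lambda(X_t^\intercal\theta)}(\bV^*)}{\partial\theta}\,
\frac{\partial\log f_{\Lambda(X_t^\intercal\theta)}(\bV^*)}{\partial\theta^\intercal}\right]\bigg|_{\theta=\theta_0},\notag\\
\cW(\theta_0)&=\lim_{T\to\infty}\Var\left[T^{-1/2}\sum_{t=1}^T\dot s_t(\theta_0)\right].\label{eq:W}
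\end{align}

\subsection{Econometric theory}\label{subsec:theory}

Since $n=n_T$ varies with $T$, the data form a triangular array.

\begin{definition}
The mixing coefficient $\tilde\alpha(h)$ of a sequence is the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over all $t$, all events $A$ determined by the terms up to time $t$, and all events $A'$ determined by the terms from time $t+h$ on.
For an array, the supremum is also taken over the rows.
\end{definition}

\begin{condition}\label{cond1}
The sequence $X_t$ is strictly stationary, and $\sum_{h\ge1}h^2\tilde\alpha(h)^{1/3}<\infty$.
Given $X_t=x$, the variables $Y_{1t},\dots,Y_{nt}$ are independent with common distribution function $F_x$.
\end{condition}

\begin{condition}\label{cond2}
For all $y$ above a fixed level,
\begin{equation*}
1-F_x(y)=c(x)y^{-\alpha(x)}\bigl(1+d(x)y^{-\beta(x)}+r(x,y)\bigr).
\end{equation*}
The functions $c,d,\alpha,\beta,r$ are continuously differentiable, with $\inf c>0$, $\alpha>1$, and $\beta>0$.
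The functions $c,d$ and the first derivatives of $c,d,r$ are bounded, and $\sup_x|r(x,y)|y^{\beta(x)}\to0$ as $y\to\infty$.
\end{condition}

\begin{condition}\label{cond3}
The covariates lie in a compact set $\cX$, and $\theta_0$ is an interior point of the compact set $\Theta$.
The derivative $\Lambda'$ is continuous and bounded.
The values $\Lambda(x^\intercal\theta)$, $(x,\theta)\in\cX\times\Theta$, lie in a compact interval $\Xi\subset(0,1)$.
The matrix $\cI(\theta_0)$ is positive definite.
\end{condition}

\begin{condition}\label{cond4}
As $T\to\infty$, we have $n\to\infty$ and $Tn^{-\rho}\to0$, where $\rho=\min_{x\in\cX}\beta(x)/\alpha(x)>0$.
\end{condition}

We read these conditions with three conventions, on which LSTW also rely but which they do not list among their conditions.
\begin{enumerate}[(i)]
\item\label{conv:mix} The mixing rate in Condition \ref{cond1} applies to the array $(X_t,\bY_t)$, as it does in their proof.
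Some such restriction is indispensable, since otherwise one cross section could be repeated in every period.
It is automatic if, given the whole covariate path, the cross sections are independent samples from $F_{X_t}$.
We do not assume this independence.
\item\label{conv:link} A link function is one-to-one.
We use this only to identify $\theta_0$, that is, to exclude $\Lambda(X_t^\intercal\theta)=\Lambda(X_t^\intercal\theta_0)$ a.s.\ for $\theta\ne\theta_0$.
Any other $\Lambda$ that identifies $\theta_0$ is covered as well.
\item\label{conv:exist} The objects in the theorem are well defined.
Thus $\bY_t^*$ exists almost surely, which forces $F_{X_t}$ to be continuous, the scores in \eqref{eq:W} are square integrable, and the limit in \eqref{eq:W} exists.
\end{enumerate}

\begin{theorem}\label{thm:asym}
Let $k\ge3$ be fixed. Under Conditions \ref{cond1}--\ref{cond4},
\begin{equation*}
T^{1/2}(\hat\theta-\theta_0)\Rightarrow\cN\bigl(0,\;\cI(\theta_0)^{-1}\cW(\theta_0)\cI(\theta_0)^{-1}\bigr)\qquad\text{as }T\to\infty .
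\end{equation*}
The conclusion remains true if Condition \ref{cond4} is weakened to
\begin{equation}\label{eq:rate}
T=O(n^{2\gamma})\quad\text{for some }\gamma\in(0,\rho).
\end{equation}
\end{theorem}

The first assertion is Theorem 1 of LSTW.
Their corollaries on marginal effects and counterfactuals follow from it by the delta method.
Our proof also shows that the sandwich simplifies under independent sampling.

\begin{corollary}\label{cor:indep}
In the setting of Theorem \ref{thm:asym}, suppose that the cross sections are independent samples from $F_{X_t}$ given the covariate path.
Then the limit in \eqref{eq:W} exists automatically and equals $\cI(\theta_0)$, so the asymptotic variance is $\cI(\theta_0)^{-1}$.
\end{corollary}

\section{Summary and discussions}\label{sec:summary}

The fixed-$k$ tail regression is an exact likelihood procedure for Pareto data, and its score changes little under small relative perturbations of the excesses over the $k$th observation.
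These two facts are enough for its asymptotic normality.

Some questions are left aside.
We neither use nor reprove the Hellinger bound of LSTW.
Our constants depend on $k$, so the argument says nothing about growing $k$.
Finally, we do not study the boundary case in which $T$ is of order $n^{2\rho}$.

\appendix
\section*{Appendix}

Appendix \ref{sec:proof} proves the results of Section \ref{subsec:theory}.
Appendix \ref{sec:link} is needed only if $\Lambda$ lacks a continuous second derivative.

\section{Mathematical proofs}\label{sec:proof}

Put $m=k-1\ge2$, and drop the final coordinate $0$ from $\bY_t^*$ and from the argument of $f_\xi$.
Constants $C$ do not depend on $n$, $T$, $t$, $x\in\cX$, $\theta\in\Theta$, or $\xi\in\Xi$.
We write $\|\cdot\|_q$ for the $L^q$ norm.

We use two standard facts about arrays with $\sum_hh^2\tilde\alpha(h)^{1/3}<\infty$.
Let $\zeta_t$ be a centered real function of $(X_t,\bY_t)$, possibly depending on $T$.
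First, by \citet[Theorem~1.6 and Lemma~2.1]{McLeish1975},
\begin{equation}\label{eq:max}
\E\max_{t'\le T}\Bigl|\sum_{t\le t'}\zeta_t\Bigr|^2\le CT\max_{t\le T}\|\zeta_t\|_3^2 .
\end{equation}
In particular, the weak law of large numbers holds when third moments are bounded.
Second, if $\|\zeta_t\|_6$ is uniformly bounded and $\Var[T^{-1/2}\sum_t\zeta_t]\to\sigma^2$, then $T^{-1/2}\sum_t\zeta_t\Rightarrow\cN(0,\sigma^2)$.
See \citet[Theorem~1]{Ekstrom2014} or \citet{FrancqZakoian2005}; the case $\sigma=0$ is Chebyshev's inequality.

\subsection{The score}

For $z\in(0,\infty)^m$ and $a>0$, define
\begin{equation*}
H(z)=\sum_{j=1}^m\log(1+z_j),\qquad
J(a,z)=\int_0^\infty u^{m-1}\e^{-(a+1)H(uz)}\diff u,
\end{equation*}
and $\ell(\xi,z)=\log[m!\,\xi^{-m}J(1/\xi,z)]$.
The substitution $u=\xi s$ in \eqref{eq:density} gives $\log f_\xi(v)=\ell(\xi,v)$.
Primes on $\ell$ denote derivatives in $\xi$.
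Since $J(a,\lambda z)=\lambda^{-m}J(a,z)$, these derivatives do not change when $z$ is rescaled.

Let $\avg{\cdot}$ be the average over $u$ with weight proportional to the integrand of $J(1/\xi,z)$, and abbreviate $H(uz)$ to $H$.
Derivatives in $\xi$ or $\log z_j$ multiply the integrand by factors of at most polylogarithmic growth in $u$, so we may differentiate under the integral.
This gives
\begin{equation}\label{eq:score}
\ell'=\frac{\avg{H}-m\xi}{\xi^2},\qquad
\ell''=\frac{\avg{H^2}-\avg{H}^2-m\xi^2}{\xi^4}-\frac{2\ell'}{\xi}.
\end{equation}

\begin{lemma}\label{lem:bounds}
Let $L(z)=1+\max_j|\log z_j|$. For all $\xi\in\Xi$ and $z,\tilde z\in(0,\infty)^m$,
\begin{gather}
|\ell'(\xi,z)|\le CL(z),\qquad |\ell''(\xi,z)|+|\ell'''(\xi,z)|\le CL(z)^3,\label{eq:size}\\
|\ell'(\xi,z)-\ell'(\xi,\tilde z)|\le C\bigl(L(z)+L(\tilde z)\bigr)\min\Bigl\{1,\max_j|z_j/\tilde z_j-1|\Bigr\}.\label{eq:lip}
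\end{gather}
\end{lemma}

\begin{proof}
Write $L=L(z)$.
The function $J(a,\cdot)$ decreases in each coordinate and equals the beta function $\mathrm{B}(m,ma)$ at $(1,\dots,1)$.
By homogeneity, $\e^{-mL}\le J(a,z)/\mathrm{B}(m,ma)\le\e^{mL}$.
With $a=1/\xi$, which ranges over a compact subset of $(1,\infty)$, we obtain
\begin{equation*}
\avg{\e^H}=J(a-1,z)/J(a,z)\le C\e^{2mL}.
\end{equation*}
By Markov's inequality, the set $\{H>2mL+s\}$ has weight at most $C\e^{-s}$.
As $H\ge0$, it follows that $\avg{H^i}\le CL^i$ for $i=1,2,3$.
Now \eqref{eq:size} follows from \eqref{eq:score} and $\partial\avg{H^i}/\partial\xi=\xi^{-2}(\avg{H^{i+1}}-\avg{H^i}\avg{H})$.

Next, $H_j=\partial H/\partial\log z_j=uz_j/(1+uz_j)$ lies in $[0,1]$, so
\begin{equation*}
\left|\frac{\partial\avg{H}}{\partial\log z_j}\right|
=\bigl|\avg{H_j}-(a+1)(\avg{HH_j}-\avg{H}\avg{H_j})\bigr|\le1+(a+1)\avg{H}\le CL .
\end{equation*}
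If $\max_j|z_j/\tilde z_j-1|\le1/2$, integrating along the segment from $\log\tilde z$ to $\log z$ gives \eqref{eq:lip}.
Otherwise \eqref{eq:lip} follows from \eqref{eq:size}.
\end{proof}

The next lemma shows that the likelihood is exact for Pareto excesses.

\begin{lemma}\label{lem:pareto}
Let $E_1>\dots>E_m$ be an ordered sample of independent standard exponential variables, let $\xi\in\Xi$, and put $\tZ_j=\e^{\xi E_j}-1$.
Then $V=\tZ/\tZ_1$ has density $f_\xi$, and different values of $\xi$ give different laws.
Every moment of $L(\tZ)$ is bounded uniformly in $\xi$, and
\begin{equation*}
\E\ell'(\xi,\tZ)=0,\qquad \E\ell''(\xi,\tZ)=-\E\ell'(\xi,\tZ)^2 .
\end{equation*}
\end{lemma}

\begin{proof}
The vector $\tZ$ has density $m!\,\xi^{-m}\e^{-(1+1/\xi)H(z)}$ on $z_1>\dots>z_m>0$.
Substitute $z=uv$ with $v_1=1$; the Jacobian is $u^{m-1}$.
This shows that $V$ has density $f_\xi$, and that $\avg{\cdot}$ at $(\xi,V)$ is the conditional expectation given $V$.

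The variable $H=H(\tZ)=\xi\sum_jE_j$, which is $m$ times Hill's statistic, has mean $m\xi$ and variance $m\xi^2$.
By \eqref{eq:score}, $\ell'=\xi^{-2}(\E[H\mid V]-\E H)$ has mean zero, and by the law of total variance
\begin{equation*}
\E\ell''=\xi^{-4}\bigl(\E\Var[H\mid V]-\Var H\bigr)=-\xi^{-4}\Var\E[H\mid V]=-\E(\ell')^2 .
\end{equation*}

The coordinate $V_2=(\e^{\xi E_2}-1)/(\e^{\xi E_1}-1)$ is strictly decreasing in $\xi$, because $\partial\log(\e^{\xi y}-1)/\partial\xi=y/(1-\e^{-\xi y})$ is strictly increasing in $y>0$.
Hence $\E V_2$ determines $\xi$.
Finally, $L(\tZ)\le C(1+E_1+|\log E_m|)$.
\end{proof}

\subsection{Comparison with a Pareto sample}

Write $\xi_t=\xi(X_t)$ and $U_{jt}=1-F_{X_t}(Y_{(j)t})$.
For $j\le m$, define
\begin{equation*}
E_{jt}=\log\frac{U_{kt}}{U_{jt}},\qquad
\tZ_{jt}=\e^{\xi_tE_{jt}}-1,\qquad
Z_{jt}=\frac{Y_{(j)t}}{Y_{(k)t}}-1 .
\end{equation*}
Given $X_t$, the $U_{jt}$ are the $k$ smallest of $n$ independent uniform variables.
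Hence $U_{kt}$ is $\mathrm{Beta}(k,n-k+1)$, and the ratios $U_{jt}/U_{kt}$, $j\le m$, form an ordered uniform sample independent of $(U_{kt},X_t)$.
Lemma \ref{lem:pareto} therefore applies to $\tZ_t$ conditionally on $X_t$.
The pair $(X_t,\tZ_t)$ is a function of $(X_t,\bY_t)$, and its law depends on neither $t$ nor $n$.

By Condition \ref{cond2} and the compactness of $\cX$, we can fix $y_0\ge1$ such that the tail expansion holds for $y\ge y_0$ with
\begin{equation}\label{eq:tail}
|d(x)y^{-\beta(x)}+r(x,y)|\le Cy^{-\beta(x)}\le1/2 .
\end{equation}
Then $\kappa=\sup_xF_x(y_0)<1$.
Since $\partial r/\partial y$ is bounded, the $F_x$ have uniformly bounded densities on $(y_0,\infty)$.
Let $B_t=\{Y_{(k)t}>y_0\}$.
We use $Z_t$ only on this event, where it is a positive multiple of $\bY_t^*$.

\begin{lemma}\label{lem:coupling}
Let $\eta_t=\sup_{\xi\in\Xi}|\one_{B_t}\ell'(\xi,Z_t)-\ell'(\xi,\tZ_t)|$.
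Then $\E\eta_t^q=O(n^{-\rho'})$ for every $q\ge1$ and $\rho'<\rho$.
\end{lemma}

\begin{proof}
We drop the subscript $t$.
For $y>y_0$ and $U=1-F_x(y)$, \eqref{eq:tail} gives $y^{-\alpha(x)}\le CU$, hence $y^{-\beta(x)}\le CU^\rho$, and so
\begin{equation*}
\log y=\xi(x)\log(c(x)/U)+O(U^\rho)
\end{equation*}
uniformly in $x$ and $y$.
On $B$, apply this to $Y_{(j)}$ and $Y_{(k)}$ to get $1+Z_j=(1+\tZ_j)(1+O(U_k^\rho))$.
Since $\tZ_j\ge E_m/C$, it follows that $|Z_j/\tZ_j-1|\le CU_k^\rho(1+1/E_m)$.
By \eqref{eq:lip},
\begin{equation*}
\eta\le C\bar L\delta,\qquad\text{where}\quad\bar L=L(\tZ)+\one_BL(Z),\quad\delta=\min\{1,U_k^\rho(1+1/E_m)\}.
\end{equation*}
This also holds off $B$, by \eqref{eq:size}, because there $\delta\ge(1-\kappa)^\rho$.

Fix $\varepsilon\in(0,1)$.
The variable $E_m$ is exponential and independent of $U_k$, so
\begin{equation*}
\E\delta\le\E U_k^{\rho(1-\varepsilon)}\;\E(1+1/E_m)^{1-\varepsilon}\le Cn^{-\rho(1-\varepsilon)}.
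\end{equation*}
For $\bar L$ a crude bound suffices.
On $B$, the quantity $L(Z)-1$ is at most the largest of the $n(n-1)$ variables
\begin{equation*}
\bigl(\bigl|\log|Y_i-Y_{i'}|\bigr|+\log Y_{i'}\bigr)\one\{Y_i,Y_{i'}>y_0\},\qquad i\ne i'.
\end{equation*}
These have bounded moments of every order, because above $y_0$ the density is bounded and $1-F_x(y)\le C/y$.
Thus $\E\bar L^{q/\varepsilon}\le Cn^2$.
H\"older's inequality and $\delta\le1$ now give
\begin{equation*}
\E\eta^q\le C(\E\bar L^{q/\varepsilon})^{\varepsilon}(\E\delta)^{1-\varepsilon}\le Cn^{2\varepsilon-\rho(1-\varepsilon)^2},
\end{equation*}
and it remains to take $\varepsilon$ small.
\end{proof}

\subsection{Proof of Section \ref{subsec:theory} results}

\begin{proof}[Proof of Theorem \ref{thm:asym}]
We assume \eqref{eq:rate}, which follows from Condition \ref{cond4} with $\gamma=\rho/2$.
Write $\cI=\cI(\theta_0)$, $\xi_t(\theta)=\Lambda(X_t^\intercal\theta)$, and
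\begin{equation*}
\psi_t=\ell'(\xi_t,\tZ_t),\qquad b_t=\Lambda'(X_t^\intercal\theta_0)X_t,\qquad G_T=T^{-1/2}\sum_t\psi_tb_t .
\end{equation*}
By Lemmas \ref{lem:bounds} and \ref{lem:pareto}, $\psi_t$ has moments of every order, and
\begin{equation}\label{eq:info}
\E[\psi_t\mid X_t]=0,\qquad \cI=\E[\psi_t^2b_tb_t^\intercal]=-\E[\ell''(\xi_t,\tZ_t)b_tb_t^\intercal].
\end{equation}
By \eqref{eq:max}, $G_T$ is bounded in $L^2$.

\medskip\noindent\emph{Step 1: Passing to the Pareto sample.}
Let $M_T(\theta)=\sum_t[\ell(\xi_t(\theta),\tZ_t)-\ell(\xi_t,\tZ_t)]$.
The probability that some $B_t$ fails is at most $Tn^k\kappa^{n-k}\to0$.
When none fails, $\ell'(\cdot,\bY_t^*)=\ell'(\cdot,Z_t)$ for all $t$.
Integrating from $\xi_t$ to $\xi_t(\theta)$ then gives, simultaneously for all $\theta\in\Theta$,
\begin{equation}\label{eq:replace}
\bigl|T[S_T(\theta_0)-S_T(\theta)]-M_T(\theta)\bigr|\le C|\theta-\theta_0|\sum_t\eta_t=|\theta-\theta_0|\,o_p(T^{1/2}).
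\end{equation}
The last equality is Lemma \ref{lem:coupling} with $q=1$ and $\rho'\in(\gamma,\rho)$.

\medskip\noindent\emph{Step 2: Consistency.}
By the law of large numbers, $M_T(\theta)/T$ converges in probability to its mean $M(\theta)$, which does not depend on $T$.
The convergence is uniform on the compact set $\Theta$, because $M$ is Lipschitz and $M_T/T$ has Lipschitz constant $CT^{-1}\sum_tL(\tZ_t)=O_p(1)$.
Hence \eqref{eq:replace} gives $M(\hat\theta)\ge-o_p(1)$.

By Lemma \ref{lem:pareto}, $-M(\theta)$ is the expected Kullback--Leibler divergence between $f_{\xi_t}$ and $f_{\xi_t(\theta)}$, and it is positive unless $\xi_t(\theta)=\xi_t$ a.s.
In the latter case $X_t^\intercal(\theta-\theta_0)=0$ a.s.\ by convention \ref{conv:link}, so $\cI(\theta-\theta_0)=0$ and $\theta=\theta_0$.
Thus $\theta_0$ is the unique maximizer of the continuous function $M$, and $\hat\theta\to\theta_0$ in probability.

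\medskip\noindent\emph{Step 3: Quadratic expansion.}
For $g\in\R^p$, set
\begin{align*}
R_T(x,g)&=T^{1/2}\bigl[\Lambda(x^\intercal\theta_0+T^{-1/2}x^\intercal g)-\Lambda(x^\intercal\theta_0)\bigr]-\Lambda'(x^\intercal\theta_0)x^\intercal g,\\
\nu_T(g)&=T^{-1/2}\sum_t\psi_tR_T(X_t,g).
\end{align*}
Let $g=o_p(T^{1/2})$ be any random vector such that $\theta=\theta_0+T^{-1/2}g$ lies in $\Theta$ with probability tending to one.
Then $\xi_t(\theta)-\xi_t=T^{-1/2}(b_t^\intercal g+R_T(X_t,g))$, and $\max_t|R_T(X_t,g)|=o_p(|g|)$ because $\Lambda'$ is continuous.
Expand $\ell$ in $\xi$ to second order.
By \eqref{eq:size}, the remainders add up to $O_p(T^{-1/2}|g|^3)=o_p(|g|^2)$.
The law of large numbers and \eqref{eq:info} therefore give
\begin{equation*}
M_T(\theta)=g^\intercal G_T+\nu_T(g)-\tfrac12g^\intercal\cI g+o_p(|g|^2).
\end{equation*}
If $\Lambda''$ exists and is continuous, then
\begin{equation*}
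\nu_T(g)=\tfrac12g^\intercal\Bigl[T^{-1}\sum_t\psi_t\Lambda''(X_t^\intercal\theta_0)X_tX_t^\intercal\Bigr]g+o_p(|g|^2)=o_p(|g|^2),
\end{equation*}
since the summands are centered.
For other links, Lemma \ref{lem:link} gives $\nu_T(g)=o_p(1+|g|^2)$.
In either case, by \eqref{eq:replace},
\begin{equation}\label{eq:quad}
T[S_T(\theta_0)-S_T(\theta)]=g^\intercal G_T-\tfrac12g^\intercal\cI g+o_p(1+|g|^2).
\end{equation}
Apply \eqref{eq:quad} to $\hat g=T^{1/2}(\hat\theta-\theta_0)$ and to $g^*=\cI^{-1}G_T=O_p(1)$.
The first is admissible by Step 2, and the second because $\theta_0$ is interior.
Since $\hat\theta$ minimizes $S_T$, subtraction yields
\begin{equation*}
\tfrac12(\hat g-g^*)^\intercal\cI(\hat g-g^*)\le o_p(1+|\hat g-g^*|^2).
\end{equation*}
As $\cI$ is positive definite, we conclude that
\begin{equation}\label{eq:linear}
T^{1/2}(\hat\theta-\theta_0)=\cI^{-1}G_T+o_p(1).
\end{equation}

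\medskip\noindent\emph{Step 4: The variance.}
Write $\dot s_t=\dot s_t(\theta_0)$.
We have $|\one_{B_t}\dot s_t-\psi_tb_t|\le C\eta_t$ and $\|\eta_t\|_3\to0$.
By \eqref{eq:max}, the variance of $T^{-1/2}\sum_t\one_{B_t}\dot s_t-G_T$ tends to zero.

To remove the indicators, fix one sample size $n_0\ge k$ at which the score is square integrable.
The score is always that of the subsample formed by the $n_0$ largest outcomes, and off $B_t$ the other $n-n_0$ outcomes are at most $y_0$.
Summing over the possible index sets of this subsample gives
$\E[\one_{B_t^c}|\dot s_t|^2]\le C\binom{n}{n_0}\kappa^{n-n_0}=o(1/T)$.
Hence $T^{-1/2}\sum_t\one_{B_t^c}\dot s_t\to0$ in $L^2$, and
\begin{equation}\label{eq:var}
\Var\Bigl[T^{-1/2}\sum_t\dot s_t\Bigr]-\Var G_T\to0 .
\end{equation}
Thus $\Var G_T\to\cW(\theta_0)$.
The central limit theorem, applied to each linear combination of the coordinates, gives $G_T\Rightarrow\cN(0,\cW(\theta_0))$, and \eqref{eq:linear} completes the proof.
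\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:indep}]
Given the covariate path, the $\psi_tb_t$ are independent and centered, so $\Var G_T=\cI$.
The claim follows from \eqref{eq:var}, whose proof did not use the existence of the limit in \eqref{eq:W}.
\end{proof}

\section{Links with only one derivative}\label{sec:link}

Here we bound the term $\nu_T$ of Step 3 using only that $\Lambda'$ is continuous and bounded.

\begin{lemma}\label{lem:link}
Under Conditions \ref{cond1}--\ref{cond3}, $\sup_{g\in\R^p}|\nu_T(g)|/(1+|g|)^2\to0$ in probability.
\end{lemma}

\begin{proof}
We have $R_T(x,0)=0$ and $|\partial R_T/\partial g|\le C$, and $R_T\to0$ uniformly for $x\in\cX$ and bounded $g$.
Substitute $g=y/(1-|y|)$, and put $\phi_T(x,y)=(1-|y|)^2R_T(x,g)$ for $|y|<1$ and $\phi_T(x,y)=0$ otherwise.
For $|y|<1$, we have $|\phi_T|\le C(1-|y|)$, and the Jacobian $\partial g/\partial y$ has operator norm $(1-|y|)^{-2}$.
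Hence $\phi_T$ is $C$-Lipschitz in $y$, and $\epsilon_T=\sup|\phi_T|\to0$.

Start from the cube $[-1,1]^p$, which is generation $0$, and repeatedly split each cube into $5^p$ equal children.
For a cube $Q$ of generation $j$ with center $y_Q$ and an interval $I\subset\{1,\dots,T\}$, define
\begin{equation*}
D_I(y)=T^{-1/2}\sum_{t\in I}\psi_t\phi_T(X_t,y),\qquad N_Q(I)=\sup_{y\in Q}|D_I(y)-D_I(y_Q)|,
\end{equation*}
and $N_Q=\max_IN_Q(I)$. Then
\begin{equation}\label{eq:crude}
N_Q(I)\le C5^{-j}T^{-1/2}\sum_{t\in I}|\psi_t| .
\end{equation}
Fix $\lambda>0$.
Put $\lambda_j=4^{-j}\lambda$ and $\pi_j=\max_Q\Pr(N_Q>\lambda_j)$, the maximum being over generation $j$.
Since $D_I(0)=0$ and $1+|g|=(1-|y|)^{-1}$, it suffices to show that $\pi_0\to0$.
Below, $o(1)$ refers to $T\to\infty$ and is uniform in $j$ and $Q$.

We first show that tripling the threshold squares the probability.
Let $h=\lceil T^{1/4}\rceil$ and $\Omega=\{\max_t|\psi_t|\le T^{1/8}\}$.
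Then $\Pr(\Omega^c)\le T^{-1}\E\psi_1^{16}\to0$.
By \eqref{eq:crude}, for large $T$ we have $N_Q(I)\le\lambda_j$ on $\Omega$, for all $j$ and $Q$ and all $I$ of length at most $h$.
Let $\tau$ be the first $t$ such that $N_Q(I)>\lambda_j$ for some $I\subset[1,t]$.
Let $A_t$ be the event that $N_Q(I)>\lambda_j$ for some $I\subset[t+h,T]$.
Suppose that $\Omega$ occurs and $N_Q(I)>3\lambda_j$.
The parts of $I$ in $[1,\tau-1]$ and in $[\tau,\tau+h-1]$ each contribute at most $\lambda_j$, so $A_\tau$ occurs.
Therefore
\begin{align}
\Pr(N_Q>3\lambda_j)&\le\Pr(\Omega^c)+\sum_t\Pr(\{\tau=t\}\cap A_t)\notag\\
&\le\Pr(\Omega^c)+\pi_j^2+T\tilde\alpha(h)=\pi_j^2+o(1),\label{eq:square}
\end{align}
where we used that $\tilde\alpha(h)=o(h^{-6})$ by Condition \ref{cond1}.

Next, let $Q'$ be the parent of $Q$, and put $K_Q=\max_I|D_I(y_Q)-D_I(y_{Q'})|$.
Since $\E[\psi_t\mid X_t]=0$, \eqref{eq:max} gives
\begin{equation}\label{eq:centers}
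\Pr(K_Q>\lambda_j)\le C\lambda^{-2}16^{j}\min\{\epsilon_T^2,25^{-j}\}=o(1).
\end{equation}
Now $N_{Q'}\le\max_Q(N_Q+K_Q)$ over the children of $Q'$, and $\lambda_{j-1}=3\lambda_j+\lambda_j$.
By \eqref{eq:square} and \eqref{eq:centers}, there are positive numbers $\delta_T\to0$ such that
\begin{equation*}
\pi_{j-1}\le5^p\pi_j^2+\delta_T\qquad\text{for all }j\ge1 .
\end{equation*}
Once $4\cdot5^p\delta_T\le1$, the inequality $\pi_j\le2\delta_T$ thus implies $\pi_{j-1}\le2\delta_T$.
For fixed $T$ it holds for all large $j$, because $\pi_j\to0$ as $j\to\infty$ by \eqref{eq:crude}.
Downward induction gives $\pi_0\le2\delta_T\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bobbia et~al.(2021)]{Bobbia2021}
B.~Bobbia, C.~Dombry, and D.~Varron.
The coupling method in extreme value theory.
\emph{Bernoulli}, 27:1824--1850, 2021. arXiv:1912.03155.

\bibitem[B\"ucher(2015)]{Bucher2015}
A.~B\"ucher.
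A note on weak convergence of the sequential multivariate empirical process under strong mixing.
\emph{Journal of Theoretical Probability}, 28:1028--1037, 2015.

\bibitem[B\"ucher and Haufs(2025)]{BucherHaufs2025}
A.~B\"ucher and E.~Haufs.
Extreme value analysis based on blockwise top-two order statistics.
arXiv:2502.15036, 2025.

\bibitem[Dedecker et~al.(2026)]{Dedecker2026}
J.~Dedecker, M.~Kroll, F.~Merlev\`ede, and M.~Wendler.
The empirical process of strongly mixing data.
arXiv:2612.26461, 2026.

\bibitem[Dombry and Ferreira(2019)]{DombryFerreira2019}
C.~Dombry and A.~Ferreira.
Maximum likelihood estimators based on the block maxima method.
\emph{Bernoulli}, 25:1690--1723, 2019.

\bibitem[Ekstr\"om(2014)]{Ekstrom2014}
M.~Ekstr\"om.
A general central limit theorem for strong mixing sequences.
\emph{Statistics \& Probability Letters}, 94:236--238, 2014.

\bibitem[Francq and Zako{\"\i}an(2005)]{FrancqZakoian2005}
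C.~Francq and J.-M. Zako{\"\i}an.
A central limit theorem for mixing triangular arrays of variables whose dependence is allowed to grow with the sample size.
\emph{Econometric Theory}, 21:1165--1171, 2005.

\bibitem[Hill(1975)]{Hill1975}
B.~M. Hill.
A simple general approach to inference about the tail of a distribution.
\emph{Annals of Statistics}, 3:1163--1174, 1975.

\bibitem[Hoffmann-J{\o}rgensen(1974)]{HJ1974}
J.~Hoffmann-J{\o}rgensen.
Sums of independent Banach space valued random variables.
\emph{Studia Mathematica}, 52:159--186, 1974.

\bibitem[Lee et~al.(2021)Lee, Sasaki, Toda, and Wang]{LSTW}
J.~H. Lee, Y.~Sasaki, A.~A. Toda, and Y.~Wang.
Fixed-$k$ tail regression: New evidence on tax and wealth inequality from Forbes 400.
arXiv:2105.10007, 2021.

\bibitem[Louis(1982)]{Louis1982}
T.~A. Louis.
Finding the observed information matrix when using the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B}, 44:226--233, 1982.

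\bibitem[McLeish(1975)]{McLeish1975}
D.~L. McLeish.
A maximal inequality and dependent strong laws.
\emph{Annals of Probability}, 3:829--839, 1975.

\bibitem[M\"uller and Wang(2017)]{MuellerWang2017}
U.~K. M\"uller and Y.~Wang.
Fixed-$k$ asymptotic inference about tail properties.
\emph{Journal of the American Statistical Association}, 112:1334--1343, 2017.

\bibitem[Pollard(1984)]{Pollard1984}
D.~Pollard.
\emph{Convergence of Stochastic Processes}.
Springer, New York, 1984.

\bibitem[Qi(2010)]{Qi2010}
Y.~Qi.
On the tail index of a heavy tailed distribution.
\emph{Annals of the Institute of Statistical Mathematics}, 62:277--298, 2010.

\bibitem[R\'enyi(1953)]{Renyi1953}
A.~R\'enyi.
On the theory of order statistics.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4:191--231, 1953.

\bibitem[Smith(1987)]{Smith1987}
R.~L. Smith.
Approximations in extreme value theory.
Technical report, Center for Stochastic Processes, University of North Carolina, 1987.

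\end{thebibliography}

\end{document}
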